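# Minimax Estimation of a Normal Mean Vector in a Ball of Arbitrary Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a $p$-variate normal distribution with identity covariance matrix is to be estimated under quadratic loss, given that it lies in a ball of radius $m$. For every $p$ and $m$, a mixture of uniform distributions on finitely many concentric spheres is shown to be least favorable if and only if it includes the boundary sphere, solves the first order equations, and satisfies one inequality at the origin. The least favorable prior is piecewise analytic in $m$ and can gain or lose shells only at the origin. Berry's conjecture, that an atom at the origin mixed with the uniform distribution on the boundary is least favorable on an interval of radii following the single-shell range, is proved. As $p\to\infty$, the length of this interval is asymptotic to $\kappa/\sqrt{\log p}$, where $\kappa\approx0.417$.

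*AMS subject classifications:* primary 62C20; secondary 62H12.

*Key words and phrases:* minimax, bounded normal mean, least favorable prior, sign changes, heat equation.

## 1. Introduction

The subject of this paper is the estimation, under quadratic loss, of the mean $\theta$ of a $p$-variate normal vector with identity covariance matrix when $\|\theta\|\le m$. The minimax estimator is Bayes with respect to a unique least favorable prior, which is carried by finitely many spherical shells. A candidate can be found by solving finitely many equations for the radii and weights. The difficulty lies in showing that the risk of the candidate nowhere exceeds its value on the shells.

Berry [1] did this for a single shell, proving that the uniform prior on the boundary is least favorable for $m\le m_0(p)$. He conjectured that for larger $m$, up to a second bound, it suffices to add an atom at the origin. For $p=1$, Casella and Strawderman [2] had treated the two point prior and, for a further range of $m$, the three point prior. Bickel [3] obtained asymptotic results for large $m$. Marchand and Perron [4] proved that $m_0\ge\sqrt p$ and found the limit of $m_0/\sqrt p$; see also Dytso, Al, Poor, and Shamai [5]. For general $m$, the finiteness of the set of shells is treated in [6], Barletta and Dytso [7] bound their number from below, and Montiel Olea and Zubova [8] give numerical approximations for $p=1$.

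More is known about the related problem of maximizing mutual information in the amplitude constrained scalar Gaussian channel. Using a zero count of Dytso, Yagli, Poor, and Shamai [9], Barletta and Dytso [10] showed that the optimal support can change in size only at the origin. Fan, Zou, Gao, and Wang [11] gave a test for optimality at the origin and proved that the size of the support is monotone. The zero counts in these papers reduce to equations that are linear in the marginal density $f$. Under quadratic loss one has instead to count the level crossings of the nonlinear expression $\Delta\sqrt f/\sqrt f$, and those arguments do not apply.

The main results are in Section 3. If a diameter meets the support of a spherically symmetric prior in $k$ points, then the risk of the Bayes estimator, as a function of $\|\theta\|^2$, takes each value below $p$ at most $k$ times (Lemma 3.4). This extends Berry's theorem to any number of shells, and hence to every $m$, as a necessary and sufficient condition (Theorem 3.1). Theorem 3.2 describes the dependence of the prior on $m$. Theorem 3.3 proves Berry's conjecture and gives an exact criterion for his prior, and Theorem 3.4 locates the second bound for large $p$. It is not proved that the number of shells is monotone in $m$.

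The principal new step is the zero count. Its proof uses the lap number argument of Matano [12] and the idea of comparison with a complete family of exact solutions, for which see Galaktionov [13]. The passage from a zero count to Theorems 3.1 and 3.2 parallels [10] and [11, Section 2].

## 2. Preliminaries

Let $X\sim N_p(\theta,I)$, $p\ge1$, and put $r=\|x\|$, $a=p-1$, and $\nu=p/2-1$. For functions of $r$, a prime denotes $\partial/\partial r$, and $\Delta g=g''+ag'/r$. Write $U_\rho$ for the uniform distribution on $\|\theta\|=\rho$. A *shell prior* is a probability measure

$$\Pi=w_0U_0+\sum_{j=1}^n w_jU_{\rho_j},\qquad 0=\rho_0<\rho_1<\dots<\rho_n,$$

with $n\ge1$, $w_0\ge0$, and $w_1,\dots,w_n>0$. Its *radii* are the $\rho_j$ with $w_j>0$. Let $k_0=1$ if $w_0>0$ and $k_0=0$ otherwise, and set

$$k(\Pi)=2n+k_0 .$$

Let $f(r)$ be the marginal density of $X$ at $x$, and let $y=f'/f$. The Bayes estimator is $\delta_\Pi(x)=x+y(r)x/r$. Its risk depends only on $\tau=\|\theta\|^2$, and by Stein's identity [14] it equals

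$$R_\Pi(\tau)=p+E_\theta Q(r),\qquad Q=2y'+\frac{2ay}{r}+y^2=\frac{4\Delta\sqrt f}{\sqrt f}. \tag{2.1}$$

Since $Q=y^2-2p+2\operatorname{tr}\operatorname{Cov}(\theta\mid x)$ and $|y+r|\le\rho_n$, one has $Q=r^2+O(1+r)$. The Poisson representation of the noncentral chi-square distribution gives, for real $v$,

$$R_\Pi(\tau)-v=e^{-\tau/2}\sum_{j\ge0}\frac{(\tau/2)^j}{j!}\,E\{Q(\chi_{p+2j})+p-v\}. \tag{2.2}$$

Thus $R_\Pi$ is entire, and $R_\Pi(\tau)\to\infty$ as $\tau\to\infty$. By Brown's identity [15], the Bayes risk is

$$B(\Pi)=p-\int_{\mathbb R^p}y^2f\,dx<p. \tag{2.3}$$

The following facts are standard (see [1, 6]). For each $m$ there is a unique least favorable prior $\Pi_m$ on $\|\theta\|\le m$, it is a shell prior, and its Bayes estimator is minimax. A shell prior with $\rho_n\le m$ equals $\Pi_m$ if and only if $R_\Pi\le B(\Pi)$ on $[0,m^2]$.

Call $\Pi$ *stationary* if $R_\Pi$ has a common value at the squared radii and $R_\Pi'(\rho_j^2)=0$ for $1\le j<n$. The common value is then $B(\Pi)$. Define

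$$D(\Pi)=\begin{cases}R_\Pi(0)-B(\Pi),&w_0=0,\\ R_\Pi'(0),&w_0>0.\end{cases}$$

For $\Pi=w_0U_0+(1-w_0)U_m$ these quantities are explicit. Let $\Lambda(z)=\int e^{z\theta_1}U_1(d\theta)$ and $A=\Lambda'/\Lambda=I_{p/2}/I_{p/2-1}$. The function $A$ is concave and increases from $0$ to $1$ on $[0,\infty)$ [16]. Then $\delta_\Pi(x)=d(r)x/r$, where

$$d=mA(mr)\,q,\qquad q=\frac{\Lambda(mr)}{\Lambda(mr)+\beta},\qquad \beta=\frac{w_0e^{m^2/2}}{1-w_0}. \tag{2.4}$$

Write $E_0$ and $E_m$ for expectation when $\|\theta\|=0$ and $\|\theta\|=m$, and abbreviate $A(mr)$ to $A$. Clearly $R_\Pi(0)=m^2E_0A^2q^2$. Since $mAx/r$ is the posterior mean under $U_m$, also $R_\Pi(m^2)=m^2\{1-E_mA^2+E_mA^2(1-q)^2\}$. Hence

$$\frac{R_\Pi(0)-R_\Pi(m^2)}{m^2}=\Phi(m)-E_0A^2(1-q^2)-E_mA^2(1-q)^2, \tag{2.5}$$

where $\Phi(m)=E_0A^2+E_mA^2-1$. Under both expectations $mr$ is stochastically increasing in $m$, so $\Phi$ increases strictly from $-1$ to $1$. Its zero is Berry's constant $m_0$ (compare [5]). Expanding $E_\theta d^2-2\theta\cdot E_\theta\delta_\Pi+\tau$ at $\theta=0$ gives

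$$2pR_\Pi'(0)=E_0\{(r^2-p)d^2-4rd\}+2p. \tag{2.6}$$

Finally, let

$$u_\alpha(r)=r^{-\nu}\{J_\nu(r/2)\cos\alpha+Y_\nu(r/2)\sin\alpha\},\qquad u=u_0,\quad \tilde u=u_{\pi/2}.$$

These functions solve $4\Delta u_\alpha+u_\alpha=0$, and $u\tilde u'-u'\tilde u=2/(\pi r^a)$. The elementary properties of Bessel functions used below can be found in [17].

## 3. Main Results

By (2.1), $Q+1$ would vanish if $f$ were one of the functions $u_\alpha^2$. Its sign changes will be counted by following both $f$ and these functions backward under the heat equation, until $f$ concentrates on the shells. The first two lemmas construct the comparison functions.

**Lemma 3.1.** *There is a three-dimensional real vector space $\mathcal S$ of smooth functions $g(s,r)$, $s\ge0$, $r>0$, with the following properties.*

(i) *Each $g\in\mathcal S$ satisfies $\partial_sg=-\Delta g/2$, and $g\mapsto g(0,\cdot)$ is a bijection onto the quadratic forms in $u,\tilde u$. The members with initial values $u_\alpha^2$ and $u\tilde u$ will be denoted by $g_\alpha$ and $\tilde g$.*

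(ii) *For fixed $s$, the function $h=\Delta g+g$ is bounded on $r\ge1$ and satisfies*

$$s\Delta h=rh'+a(2h-g). \tag{3.1}$$

(iii) *As $r\to\infty$, uniformly in $\alpha$ and in bounded $s$,*

$$r^ag_\alpha=\frac2\pi\{1+e^{s/2}\cos(r-a\pi/2-2\alpha)\}+o(1). \tag{3.2}$$

(iv) *Let $p\ge2$ and $\ell(r)=\int_r^1x^{-a}dx$. For each $g\in\mathcal S$ there is a continuous function $\sigma_g$ such that, as $r\to0$, locally uniformly in $s>0$,*

$$r^ag'\to-\sigma_g(s),\qquad g/\ell\to\sigma_g(s),\qquad \Delta g=O(\ell). \tag{3.3}$$

*The function $\sigma_{\tilde g}$ has no zeros, and $g_0$ extends to a smooth even function of $r$ that is positive at $r=0$.*

*Proof.* For $p=1$, take the span of $1$, $e^{s/2}\cos r$, and $e^{s/2}\sin r$. For $p\ge2$, put $H_\nu=J_\nu+iY_\nu$ and take the span of the real functions $G_1,G_2,G_3$ defined by

$$G_1+iG_2=\int_0^1e^{s\mu^2/2}(\mu/r)^\nu H_\nu(\mu r)(1-\mu^2)^{\nu-1/2}\,d\mu,$$

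$$G_3=\frac2\pi\int_0^\infty e^{-s\mu^2/2}(\mu/r)^\nu K_\nu(\mu r)(1+\mu^2)^{\nu-1/2}\,d\mu .$$

Notice that $G_3$ is the integral of the first integrand along $[0,i\infty)$.

The function $P=(\mu r)^{-\nu}H_\nu(\mu r)$ satisfies $\Delta P=-\mu^2P$ and $rP'=\mu\,\partial_\mu P$. This gives $\partial_sg=-\Delta g/2$. It also shows that $h$ is obtained by inserting the factor $1-\mu^2$ in the first integrand, so that $h$ is bounded on $r\ge1$. Moreover, $rh'+a(2h-g)-s\Delta h$ is the integral of

$$\partial_\mu\{e^{s\mu^2/2}\mu^a(1-\mu^2)^{a/2}P\}.$$

The expression in braces vanishes at $0$, $1$, and $i\infty$, which proves (ii).

By Cauchy's theorem, $G_3-G_1-iG_2$ is the integral of the first integrand along $[1,1+i\infty)$. Substitute $\mu=1+ix/r$ in this integral and $\mu=x/r$ in the displayed formula for $G_3$. Since $H_\nu(z)\sim(2/\pi z)^{1/2}e^{i(z-a\pi/4)}$ in the first quadrant, dominated convergence gives, uniformly for bounded $s$,

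$$r^a(G_3-G_1-iG_2)=c_1e^{s/2+ir}+o(1),\qquad r^aG_3=c_2+o(1), \tag{3.4}$$

with $c_1\ne0$ and $c_2>0$. In particular, the functions $G_j(s,\cdot)$ are linearly independent for each fixed $s$.

For $s=0$, (3.1) is a linear equation of order three in $g$. It is satisfied by $u_\alpha^2$, for which $h=2u_\alpha'^2+u_\alpha^2/2$ and $h'=-4au_\alpha'^2/r$. Its solutions are therefore the quadratic forms in $u,\tilde u$, and (i) follows. By (3.4), $r^ag_\alpha$ is, up to $o(1)$, a fixed combination of $1$, $e^{s/2}\cos r$, and $e^{s/2}\sin r$. Identifying the coefficients at $s=0$ gives (iii). The same comparison shows that $G_3(0,\cdot)$ is a positive multiple of $u^2+\tilde u^2$.

For $\mathcal C=J$, $Y$, or $K$,

$$r^a\,\partial_r\{(\mu/r)^\nu\mathcal C_\nu(\mu r)\}=-(\mu r)^{\nu+1}\mathcal C_{\nu+1}(\mu r).$$

The right side has a finite limit as $\mu r\to0$, which is nonzero for $Y$, and it is bounded for $K$. Dominated convergence gives the first limit in (3.3), and integration gives the second. The same argument applies to $\Delta g$. It also shows that $\sigma_{G_2}$ has no zeros and that $G_2(0,r)=O(\ell)$.

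As $r\to0$, $u$ has a positive limit and $|\tilde u|$ is of exact order $\ell$. The function $G_1$ is smooth, even, and positive at $r=0$, so it is a positive multiple of $g_0$. Likewise $G_2(0,\cdot)$ contains no term in $\tilde u^2$, so $G_2$ is a combination of $g_0$ and $\tilde g$. Hence $\sigma_{\tilde g}$ has no zeros. ∎

A member $g$ of $\mathcal S$ will be called positive definite or semidefinite when the quadratic form $g(0,\cdot)$ is.

**Lemma 3.2.** *For $s>0$, $r>0$, and all $\alpha$,*

$$\Omega=g_\alpha\,\partial_\alpha g_\alpha'-g_\alpha'\,\partial_\alpha g_\alpha>0 .$$

*For each such $(s,r)$ and each real $z$, there is exactly one $\alpha$ modulo $\pi$ with $g_\alpha>0$ and $g_\alpha'/g_\alpha=z$.*

*Proof.* The main step is the following claim: if $0\neq g\in\mathcal S$ and $g=g'=0$ at a point $(s_0,r_0)$ with $s_0>0$, then $g$ or $-g$ is positive definite. For $p=1$ this is clear, since $g$ is a multiple of $1-e^{(s-s_0)/2}\cos(r-r_0)$. Let $p\ge2$.

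*Step 1.* Suppose that $0\ne g\in\mathcal S$ and $g=g'=0$ at $(s,\rho)$, where $s\ge0$. It will be shown that, at this point,

$$h\ne0\qquad\text{and}\qquad 0\le-\frac{h'}{h}\le\frac{2a}{\rho}\int_0^\infty(1+sx/\rho^2)^ae^{-x}\,dx. \tag{3.5}$$

For $s=0$, equation (3.1) has order three, so $h\neq0$ and $h'/h=-2a/\rho$.

For $s>0$ it has order four, and $g(s,\cdot)\not\equiv0$, so $h(\rho)$ and $h'(\rho)$ are not both zero. Let $\zeta(r,x)$ solve $\Delta\zeta+\zeta=0$ with $\zeta=1$ and $\zeta'=0$ at $r=x$. Since $\zeta^2+\zeta'^2$ is nonincreasing, $|\zeta|\le1$ for $r\ge x$. Solving $\Delta g+g=h$ with zero data at $\rho$ gives

$$g(r)=h(\rho)\{1-\zeta(r,\rho)\}+\int_\rho^r\{1-\zeta(r,x)\}h'(x)\,dx .$$

With $\omega=r^ae^{-r^2/(2s)}$, equation (3.1) becomes

$$(\omega h')'=\frac{a\omega}{s}\Big[h(\rho)\{1+\zeta(r,\rho)\}+\int_\rho^r\{1+\zeta(r,x)\}h'(x)\,dx\Big].$$

If $h(\rho)\ge0$ and $h'(\rho)>0$, then $\omega h'$ is nondecreasing as long as $h'>0$, hence for all $r\ge\rho$. This contradicts the boundedness of $h$. Applying this to $\pm g$ shows that $h(\rho)\neq0$ and, after normalizing to $h(\rho)=1$, that $h'(\rho)\le0$.

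As long as $h'<0$, the quantity in square brackets is at most 2, so that

$$\omega(r)h'(r)\le\omega(\rho)h'(\rho)+\frac{2a}{s}\int_\rho^\infty\omega .$$

If the right side were negative, this inequality would persist for all $r\ge\rho$, and $h$ would again be unbounded. The right side is therefore nonnegative. The substitution $r=\rho+sx/\rho$ in the integral now gives (3.5).

*Step 2.* At a point where $g=g'=0$ one has $h=g''$. By Step 1, therefore, $g\mapsto(g,g',g'')(s,r)$ is a bijection of $\mathcal S$ onto $\mathbb R^3$ for all $s\ge0$, $r>0$. Let $e_{s,r}\in\mathcal S$ correspond to $(0,0,1)$, and let $\eta(s,r)$ be the value of $-(\Delta e_{s,r})'$ at $(s,r)$. Both depend smoothly on $(s,r)$. By (3.5), $\eta\ge0$, and $\eta$ is bounded for $s\le s_0$, $r\ge1$.

For fixed $(s,r)$ with $s\le s_0$, define a member of $\mathcal S$ by

$$N_{s,r}(\cdot,\cdot)=\frac{G_1(\cdot,\cdot)+Mr^{2p}G_3(\cdot,\cdot)}{G_1(s,r)+Mr^{2p}G_3(s,r)} .$$

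Here $M$ is chosen so large that the denominator has a positive lower bound. This is possible because $G_1$ is bounded and is positive near $r=0$, while $G_3$ is positive and satisfies (3.4). Then $N_{s,r}$ is positive definite and equals 1 at $(s,r)$. Let $\lambda(s,r)$ be its radial derivative there. One has $G_1'=O(\min(r,1))$ and $G_3'(0,r)\le G_3'(s,r)\le0$, and $G_3'(0,r)=O(r^{-2a})$ as $r\to0$. Consequently $\lambda\ge-Cr$ for $r\le1$ and $\lambda\le C$ for $r\ge1$.

Now solve

$$\dot r=-\tfrac12\{\eta(s,r)+\lambda(s,r)\},\qquad r(s_0)=r_0,$$

for decreasing $s$, where a dot denotes $d/ds$. The bounds on $\eta$ and $\lambda$ keep $r(s)$ away from $0$ and $\infty$, so the solution exists on $[0,s_0]$. Consider the curve $e(s)=e_{s,r(s)}$ in $\mathcal S$. Differentiate the conditions that $e(s)$ and its radial derivative vanish at $(s,r(s))$, using Lemma 3.1(i). It follows that the member $\dot e(s)$ of $\mathcal S$ has, at this point, value $1/2$ and radial derivative $-\eta/2-\dot r=\lambda/2$. Hence

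$$\dot e(s)=\tfrac12N_{s,r(s)}+\gamma(s)e(s)$$

for a continuous scalar function $\gamma$. The member $e(0)$ is a positive multiple of the $g_\alpha$ for which $u_\alpha(r(0))=0$, so it is positive semidefinite. Integration of this linear equation shows that $e(s_0)$ is positive definite, which proves the claim.

*Step 3.* If $\Omega=0$ at a point with $s>0$, then a nontrivial combination of $g_\alpha$ and $\partial_\alpha g_\alpha$ vanishes there together with its derivative. Its initial value is a nonzero form with the factor $u_\alpha$, contrary to the claim. At $s=0$, $\Omega=4u_\alpha^2/(\pi r^a)$. By continuity and connectedness, $\Omega>0$ for $s>0$.

The $\pi$-periodic curve $\alpha\mapsto(g_\alpha,g_\alpha')$ thus turns strictly counterclockwise about the origin. It makes exactly one turn per period, since $g_\alpha$ is a nonzero trigonometric polynomial of degree at most one in $2\alpha$. It therefore meets each ray from the origin exactly once. ∎

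**Lemma 3.3.** *For every shell prior $\Pi$ and every $c>0$, the function $Q+c$ has at most $k(\Pi)$ sign changes on $(0,\infty)$.*

*Proof.* Multiply $x$ and $\theta$ by $\sqrt c$, keeping the same notation. The noise variance becomes $T=c$, and the function to be studied becomes $Q+1$, where $Q=4\Delta\sqrt f/\sqrt f$. For $0<t\le T$, let $f(t,r)$ be the density of $\Pi*N_p(0,tI)$, and let $y=f'/f$. Members of $\mathcal S$ are evaluated at $s=T-t$, so that they solve the same heat equation as $f$.

*Step 1. The phase.* Where $g_\alpha\neq0$, put $Z(t,r,\alpha)=g_\alpha'/g_\alpha$. By Lemma 3.2, the conditions

$$g_\varphi>0,\qquad Z(t,r,\varphi)=y(t,r) \tag{3.6}$$

determine $\varphi$ uniquely modulo $\pi$, and $Z_\alpha=\partial_\alpha Z>0$. The same is true at $t=T$, where $Z=2u_\alpha'/u_\alpha$. The implicit function theorem and simple connectedness give a smooth real-valued solution $\varphi(t,r)$ on $(0,T]\times(0,\infty)$. With $Z'$ taken at fixed $\alpha$,

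$$y'-Z'=Z_\alpha\varphi'. \tag{3.7}$$

At $t=T$ one has $2Z'+2aZ/r+Z^2=-1$. Hence $Q+1=2Z_\alpha\varphi'(T,\cdot)$.

Both $y$ and $Z(\cdot,\cdot,\alpha)$ solve $\partial_ty=\frac12(y'+ay/r+y^2)'$. Differentiating (3.6) and subtracting gives

$$\partial_t\varphi=\frac12\varphi''+\Big(\frac{a}{2r}+y+\frac{2Z_\alpha'+Z_{\alpha\alpha}\varphi'}{2Z_\alpha}\Big)\varphi'. \tag{3.8}$$

*Step 2. Boundary values.* Fix $t_1<T$. By (3.2) and $g_\varphi>0$, the function $r-a\pi/2-2\varphi$ omits the odd multiples of $\pi$ on $(0,t_1]\times[L_0,\infty)$ for some $L_0$. It is therefore bounded on this connected set. Thus $\varphi\to\infty$ as $r\to\infty$, uniformly in $0<t\le t_1$.

Next let $r\to0$, with $t$ in a compact subset of $(0,T)$. Then $y\to0$ uniformly. For $p\ge2$, write

$$g_\alpha=g_0\cos^2\alpha+\tilde g\sin2\alpha+g_{\pi/2}\sin^2\alpha .$$

By Lemma 3.1(iv), $g_\alpha\to g_0(s,0)>0$ uniformly for $|\alpha|\le r^a$, while $g_\alpha'\to\mp2\sigma_{\tilde g}(s)\ne0$ at $\alpha=\pm r^a$. So (3.6) has a solution in $[-r^a,r^a]$ for small $r$. For $p=1$, Step 1 applies up to $r=0$, where the solution is $\alpha=0$. In both cases, after subtraction of a fixed multiple of $\pi$, the phase extends continuously by $\varphi(t,0)=0$ for $0<t<T$.

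*Step 3. Oscillations persist to earlier times.* Put $k=k(\Pi)$, and suppose that $Q+1$ has more than $k$ sign changes. Since $Q\to\infty$, there are $k+2$ points at which $Q+1$ alternates in sign, the last sign being positive. The same holds for $\varphi'(t_1,\cdot)$ for some $t_1<T$. Take the first and last of these points, together with an extremum of $\varphi(t_1,\cdot)$ between each consecutive pair. This gives $0<x_0<\dots<x_{k+2}$ such that the values $\varphi(t_1,x_i)$ alternately rise and fall strictly, ending with a rise.

For $0\le i\le k+1$, choose a level $\gamma_i$ strictly between $\varphi(t_1,x_i)$ and $\varphi(t_1,x_{i+1})$. By avoiding the zeros of finitely many nonzero trigonometric polynomials, arrange that each $g=g_{\gamma_i}$ satisfies

$$g(T,\rho_j)\ne0\ \ (1\le j\le n),\qquad \sigma_g(T)\ne0\ \text{ if }p\ge2,\qquad g(T,0)\ne0\ \text{ if }p=1. \tag{3.9}$$

In (3.9) the first argument is $s=T$, which corresponds to $t=0$. Choose $L>x_{k+2}$ so that $\varphi(t,L)$ exceeds all the levels for $0<t\le t_1$.

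Fix $t_0\in(0,t_1)$ and consider the rectangle $[t_0,t_1]\times[0,L]$. At $(t_1,x_i)$, the phase lies either above all the levels adjacent to the index $i$ or below all of them. Let $\mathcal O_i$ be the component containing this point of the relatively open subset of the rectangle on which the same inequalities hold.

Each $\mathcal O_i$ meets the side $t=t_0$. Indeed, if it meets the side $r=0$ or the side $r=L$, then it contains that whole side. Suppose that it meets none of these three sides, and that $\varphi$ lies above the adjacent levels. For small $\epsilon>0$, the maximum of $\varphi-\epsilon t$ over the closure of $\mathcal O_i$ is attained in $\mathcal O_i$. At that point $\varphi'=0$, $\varphi''\le0$, and $\partial_t\varphi\ge\epsilon$, contrary to (3.8). The other case is symmetric.

Join $(t_1,x_i)$ to the side $t=t_0$ by a path in $\mathcal O_i$. Consecutive paths are disjoint, so their endpoints occur in the same order as the $x_i$. Hence there are points $0<z_0<\dots<z_{k+1}<L$ with $\varphi(t_0,z_i)=\gamma_i$ that are alternately *rises*, with $\varphi'\ge0$, and *falls*, with $\varphi'\le0$. The last is a rise. There are $n+1$ falls, and if $w_0>0$ then $z_0$ is a rise.

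*Step 4. Small times.* Let $t=t_0\to0$. All constants below are independent of $t$. By Lemma 3.2, (3.3), and (3.9), each $g=g_{\gamma_i}$ satisfies $|\Delta g|\le C(|g|+|g'|)$ on $(0,L]$ for small $t$. For $p=1$ this is immediate from the formula for $g_\alpha$.

At $x=(r,0,\dots,0)$, put $\xi^2=E(\|x-\theta\|^2\mid x)$, the posterior being computed with noise variance $t$. Then

$$\frac{\Delta f}{f}=\frac{\xi^2}{t^2}-\frac pt,\qquad |y|\le\frac{\xi}{t},\qquad y'=\frac{\operatorname{Var}(\theta_1\mid x)}{t^2}-\frac1t .$$

At a fall, (3.6) and (3.7) give $\Delta f/f\le\Delta g/g\le C(1+|y|)$, so $\xi=O(\sqrt t)$. Every fall therefore lies within $O(\sqrt t)$ of a radius of $\Pi$.

For $r$ in a small fixed neighborhood of a radius $\rho_j$, the other shells have exponentially small posterior probability. If $j\ge1$ and $p\ge2$, then on the $j$th shell the variable $v=\rho_j-\theta_1$ has posterior density proportional to $e^{-rv/t}\{v(2\rho_j-v)\}^{(p-3)/2}$, and hence second moment $O(t^2)$. If $j=0$ or $p=1$, the posterior is concentrated at one point, up to an exponentially small error. In all cases $y'=-1/t+O(1)$ in this neighborhood.

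On the other hand, $Z'(t,r,\gamma_i)$ is bounded below there. For $j\ge1$ or $p=1$, this follows from (3.9). For $j=0$ and $p\ge2$, use

$$Z'=\frac{\Delta g}{g}-Z\Big(Z+\frac ar\Big).$$

By (3.3) and (3.9), the first term is bounded and $rZ\sim-r^{1-a}/\ell(r)$ as $r\to0$. The last expression is negative and tends to $1-a$. Thus $-a<rZ<0$ near the origin, and $Z'\ge\Delta g/g\ge-C$.

By (3.7), none of these neighborhoods contains a rise when $t$ is small. Each therefore contains at most one fall. Since there are $n+1$ falls, it follows that $w_0>0$ and that the first fall lies in the neighborhood of the origin. But then so does the rise $z_0$, which is a contradiction. ∎

**Lemma 3.4.** *For every shell prior $\Pi$ and every $v<p$, the function $R_\Pi(\tau)-v$ has at most $k(\Pi)$ zeros in $0\le\tau<\infty$, counted with multiplicity.*

*Proof.* Two forms of Descartes' rule are used [18, Part Five, Chapter 1]. The Mellin transform of a nonzero continuous function has no more real zeros than the function has sign changes. An entire power series has no more positive zeros, counted with multiplicity, than its coefficients have sign changes.

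By the first rule and Lemma 3.3,

$$\mathcal M(z)=\int_0^\infty(Q+p-v)\,r^{2z+a}e^{-r^2/2}\,dr$$

has at most $k(\Pi)$ zeros in $z>-p/2$. The $j$th coefficient of the series in (2.2) is a positive multiple of $\mathcal M(j)$. If $R_\Pi-v$ vanishes to order $l\ge0$ at $\tau=0$, then $\mathcal M$ vanishes at $0,\dots,l-1$. The remaining coefficients thus have at most $k(\Pi)-l$ sign changes, and the second rule completes the proof. ∎

**Theorem 3.1.** *Let $p\ge1$ and $m>0$, and let $\Pi$ be a shell prior with $\rho_n\le m$. Then $\Pi$ is least favorable on $\|\theta\|\le m$ if and only if*

$$\rho_n=m,\qquad \Pi\text{ is stationary},\qquad D(\Pi)\le0 .$$

*In that case $\delta_\Pi$ is minimax and*

$$R_\Pi(\tau)-B(\Pi)=\tau^{k_0}(\tau-m^2)\prod_{j=1}^{n-1}(\tau-\rho_j^2)^2\,F(\tau), \tag{3.10}$$

*where $F$ is entire and positive on $(0,\infty)$. At the origin, $F$ is positive if $D(\Pi)<0$ and has a simple zero if $D(\Pi)=0$.*

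*Proof.* Assume the three conditions. By stationarity, (3.10) defines an entire function $F$, which is positive for large $\tau$. The polynomial factor has degree $k(\Pi)-1$. By (2.3) and Lemma 3.4, $F$ has at most one zero in $[0,\infty)$, counted with multiplicity.

Now $D(\Pi)$ is a negative multiple of $F(0)$, so $F(0)\ge0$. If $F(0)=0$, this zero is simple and there is no other. If $F(0)>0$, the number of positive zeros is even, and hence is zero. Thus $R_\Pi\le B(\Pi)$ on $[0,m^2]$, and $\Pi$ is least favorable.

Conversely, suppose that $R_\Pi\le B(\Pi)$ on $[0,m^2]$. Equality holds at the squared radii, because $B(\Pi)$ is the average of the risk. Hence $\Pi$ is stationary and $D(\Pi)\le0$. If $\rho_n<m$, the zero at $\rho_n^2$ is also multiple, so the radii account for $k(\Pi)$ zeros. There is a further zero in $[m^2,\infty)$, contrary to Lemma 3.4. ∎

*Remark.* The prior $U_m$ is always stationary, and $D(U_m)=m^2\Phi(m)$ by (2.5). Thus $\Pi_m=U_m$ if and only if $m\le m_0$. Berry's theorem is the case $k(\Pi)=2$ of Theorem 3.1.

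**Theorem 3.2.** *Fix $p\ge1$, and write $k(m)=k(\Pi_m)$.*

(i) *Let $m_*>0$, and let $m$ be sufficiently close to $m_*$. Near each positive radius of $\Pi_{m_*}$ there is exactly one radius of $\Pi_m$, and its position and weight converge as $m\to m_*$. Moreover, $k(m)$ equals $k(m_*)$ or $k(m_*)+1$. The second case requires $D(\Pi_{m_*})=0$. In that case $\Pi_m$ has an additional atom at the origin if $k(m_*)$ is even, and one small shell in place of the atom if $k(m_*)$ is odd.*

(ii) *The function $k(m)$ has finitely many discontinuities in each bounded interval. Between them, the radii, the weights, and the minimax risk are real analytic in $m$.*

(iii) *Every integer $j\ge2$ is the value of $k(m)$ throughout some open interval.*

*Proof.* (i) The Bayes risk is weakly continuous on priors with uniformly bounded support. Comparing $\Pi_m$ with a rescaled copy of $\Pi_{m_*}$ and using uniqueness shows that $\Pi_m\to\Pi_{m_*}$ weakly. By (2.2) and dominated convergence, $R_{\Pi_m}-B(\Pi_m)$ converges locally uniformly in the complex plane.

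Take small disjoint discs about the zeros of the limit in $[0,m_*^2]$. For $m$ near $m_*$, they contain all the squared radii of $\Pi_m$. By Hurwitz's theorem, the number of zeros in each disc is that given by (3.10) for $\Pi_{m_*}$. By weak convergence, each disc centered at a squared radius of $\Pi_{m_*}$ contains a squared radius of $\Pi_m$.

An inner shell of positive radius uses two zeros, while the boundary shell and the central atom use one each. Hence each disc with a positive center contains exactly one squared radius. The number of zeros available near the origin is $k_0$ if $D(\Pi_{m_*})<0$ and $k_0+1$ otherwise. This leaves only the stated possibilities.

(ii) Consider priors with the same $n$ and $k_0$ as $\Pi_{m_*}$ and with outer radius $m$. Use as coordinates the free weights and $\tau_j=\rho_j^2$, $1\le j<n$. Both $B$ and $D$ are analytic in these coordinates and $m$. To see this, note that $f$ is proportional to $e^{-r^2/2}\sum_jw_je^{-\rho_j^2/2}\Lambda(\rho_jr)$. For complex parameters near the given ones, the outer term dominates for large $r$. Thus $f$ has no zero on $[0,\infty)$, and $y^2$ and $Q$ are uniformly $O(1+r^2)$. The integrands in (2.1) and (2.3) are then holomorphic in the parameters and have integrable majorants.

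Along a straight line in these coordinates, with $m$ fixed, (2.3) gives

$$\dot B=\int Q\dot f\,dx=\sum_j\dot w_jR_\Pi(\rho_j^2)+\sum_{j=1}^{n-1}w_jR_\Pi'(\tau_j)\dot\tau_j .$$

The critical points are thus exactly the stationary priors. At such a point,

$$\ddot B=-2\int f\,\|\nabla(\dot f/f)\|^2dx+\sum_{j=1}^{n-1}w_jR_\Pi''(\tau_j)\dot\tau_j^2 .$$

At $\Pi_{m_*}$, each $R_\Pi''(\tau_j)$ is negative by (3.10). So $\ddot B\le0$, and equality forces $\dot\tau_j=0$ and $\dot f/f$ constant. Since $\int\dot f\,dx=0$, this gives $\dot f=0$ and $\dot w_j=0$. The Hessian is therefore negative definite, and the implicit function theorem gives a locally unique analytic family of stationary priors $\widehat\Pi_m$ through $\Pi_{m_*}$.

If $D(\widehat\Pi_m)\le0$, then $\Pi_m=\widehat\Pi_m$ by Theorem 3.1. If $D(\widehat\Pi_m)>0$, then $k(m)=k(m_*)+1$, since otherwise (i) and local uniqueness would give $\Pi_m=\widehat\Pi_m$. As $D(\widehat\Pi_m)$ is analytic, $k(m)$ is constant on a small interval on each side of $m_*$. Also $k(m)=2$ for $m\le m_0$. Hence the discontinuities have no finite accumulation point, and near a point of continuity $\Pi_m=\widehat\Pi_m$.

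(iii) Some radius of $\Pi_m$ has weight at least $1/k(m)$. By Markov's inequality, there is an interval $\mathcal J$ of length $2\sqrt{2p}$ that contains $\|X\|$ with marginal probability at least $1/(2k(m))$. Let $\psi(r)$ be the length of $\mathcal J\cap[0,r]$. Then

$$\frac1{2k(m)}\le\int\Big(\psi'+\frac{a\psi}{r}\Big)f\,dx=-\int\psi yf\,dx\le2\sqrt{2p}\,\{p-B(\Pi_m)\}^{1/2}.$$

Since $B(\Pi_m)\to p$ as $m\to\infty$ [3], it follows that $k(m)\to\infty$. For $j\ge2$, the number $\inf\{m:k(m)>j\}$ is therefore finite and positive. By (i), $k=j$ at this point. By (i) and (ii), $k=j+1$ on an interval immediately to its right. ∎

*Remark.* At the point just considered, $k=j$ and $D=0$, so (3.10) has exactly $j$ zeros in $[0,\infty)$. The bound of Lemma 3.4 is therefore attained for every $p$ and every value of $k(\Pi)$.

**Theorem 3.3.** *Let $p\ge1$ and $m>m_0$. In the notation of (2.4), the equation*

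$$E_0A^2(1-q^2)+E_mA^2(1-q)^2=\Phi(m) \tag{3.11}$$

*has a unique solution $\beta>0$. Some mixture of $U_0$ and $U_m$ is least favorable if and only if, for this $\beta$,*

$$E_0\{(r^2-p)d^2-4rd\}+2p\le0. \tag{3.12}$$

*The minimax estimator is then $d(r)x/r$. There is a finite $m_1>m_0$ such that (3.12) holds for $m_0<m\le m_1$, with equality at $m_1$. For $m$ slightly larger than $m_1$, the least favorable prior consists of exactly two shells of positive radius and has no atom at the origin.*

*Proof.* As $\beta$ goes from $0$ to $\infty$, the left side of (3.11) increases strictly from $0$ to $\Phi(m)+1$. Since $\Phi(m)>0$, there is a unique solution. By (2.5), it gives the only stationary mixture of $U_0$ and $U_m$ with $0<w_0<1$. The criterion (3.12) now follows from (2.6) and Theorem 3.1.

Let $m_1=\inf\{m:k(m)>3\}$. One has $k(m)=2$ for $m\le m_0$ and $k(m)\ge3$ for $m>m_0$, so Theorem 3.2(i) gives $m_1>m_0$. By the proof of Theorem 3.2(iii), $m_1$ is finite, $k=3$ on $(m_0,m_1]$, and $k=4$ immediately beyond $m_1$. Finally, $D(\Pi_{m_1})=0$ by Theorem 3.2(i). ∎

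**Theorem 3.4.** *Let $b=0.75487\ldots$ be the real root of $b^3+b^2=1$. Then*

$$\lim_{p\to\infty}\sqrt{\log p}\,\{m_1(p)-m_0(p)\}=\kappa=\frac{3b^2-1}{\sqrt2\,b^{5/2}(3-b^2)}\approx0.417 .$$

*Proof.* For $p\ge2$, Amos [19] gives

$$\frac{z}{\nu+1+\sqrt{z^2+(\nu+1)^2}}\le A(z)\le\frac{z}{\nu+\sqrt{z^2+\nu^2}} .$$

Hence $A(pz)\to\bar A(z)=2z/(1+\sqrt{1+4z^2})$. By concavity, the derivatives in $z$ converge locally uniformly on $(0,\infty)$, and $0\le zA'(z)\le1$. Put $\Psi(z)=\bar A^2(\sqrt z)$, so that $\Psi(z(1+z))=z/(1+z)$.

If $m^2/p\to z>0$, the law of large numbers gives $\Phi(m)\to\phi(z)=\Psi(z)-1/(1+z)$. The zero of $\phi$ is $S=b(1+b)=1/b$, so $m_0^2/p\to S$, as in [4]. Also $m\Phi'(m)\to2S\phi'(S)$ whenever $m^2/p\to S$. This follows by writing $X$ as its mean plus standard normal noise and differentiating under the expectations. The resulting integrands are bounded by $2(1+m/r)$, and they are uniformly integrable because $Er^{-2}\le1/(p-2)$. Direct calculation gives

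$$S^2\Psi'(S)=\frac{b^2}{1+2b},\qquad \phi'(S)=\frac{b^4(3-b^2)}{1+2b}.$$

Now let $m=m_0+x_p/\sqrt{\log p}$, where $x_p>0$ and $x_p\to x\in[0,\infty)$. Then

$$\sqrt{p\log p}\;\Phi(m)\to2\sqrt S\,\phi'(S)\,x. \tag{3.13}$$

Let $\beta$ solve (3.11), and let $\Pi$ be the corresponding prior. Put $W=A^2(1-q^2)$ and $V=(p-r^2)/\sqrt{2p}$, and let $r_z$ be the value of $r$ at which $V=z\sqrt{\log p}$. The Chernoff bound gives $P_0(V>z)\le e^{-z^2/2}$ for $z>0$. Cramér's theorem on moderate deviations gives $P_0(V>z\sqrt{\log p})=p^{-z^2/2+o(1)}$ for fixed $z>0$.

Fix $0<\epsilon<1/2$. If $q(r_{1-\epsilon})\le1/2$, then $W$ is bounded away from zero on $[r_2,r_{1-\epsilon}]$, and $E_0W\ge p^{-(1-\epsilon)^2/2+o(1)}$. For large $p$ this contradicts $E_0W\le\Phi(m)$ and (3.13). Thus $\beta\le\Lambda(mr_{1-\epsilon})$, which has two consequences.

First, $p^{-1}\log\Lambda(m\sqrt p)\to\int_0^{\sqrt S}\bar A<S/2$, so $\beta e^{-m^2/2}\to0$. Since

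$$E_mA^2(1-q)^2=\beta e^{-m^2/2}E_0A^2q(1-q)\le\beta e^{-m^2/2}E_0W,$$

equation (3.11) gives $E_0W\sim\Phi(m)$.

Second, $(\log\Lambda(mr))'=mA$ is of order $\sqrt p$ on $[r_{1-\epsilon},r_{1-2\epsilon}]$, an interval whose length is of order $\sqrt{\log p}$. Hence $W\le2e^{-c\sqrt{p\log p}}$ when $V\le(1-2\epsilon)\sqrt{\log p}$, for some $c=c(\epsilon)>0$. Using the Chernoff bound on $V>(1+\epsilon)\sqrt{\log p}$, one obtains

$$E_0\big|V-\sqrt{\log p}\big|\,W\le2\epsilon\sqrt{\log p}\,E_0W+o(p^{-1/2}).$$

As $\epsilon$ is arbitrary, (3.13) yields $E_0(p-r^2)W\to2\sqrt{2S}\,\phi'(S)x$. The bound on $W$ also shows that $q\to1$ in probability under $P_0$.

Integration by parts gives $E_0(r^2-p)A^2=E_0\,r\,\partial_r\{A^2(mr)\}\to2S\Psi'(S)$. Also $E_0(rd)/p\to b$. Since $d^2=m^2(A^2-W)$, formula (2.6) gives

$$2R_\Pi'(0)\to\frac{2b^2}{1+2b}-4b+2+(2S)^{3/2}\phi'(S)x=(2S)^{3/2}\phi'(S)(x-\kappa).$$

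This holds for every convergent sequence $x_p>0$, and along every subsequence of dimensions. For each $0<\epsilon<\kappa$ and all large $p$, therefore, (3.12) holds throughout $0<x_p\le\kappa-\epsilon$ and fails at $x_p=\kappa+\epsilon$. Theorem 3.3 completes the proof. ∎

## 4. Comments

For given $m$ and $k$, stationarity is a system of $k-2$ equations in $k-2$ unknown radii and weights. By Theorem 3.1, among all values of $k$ and all shell priors that solve these systems, exactly one satisfies $D\le0$, and its Bayes estimator is minimax. No search of the ball for the maximum of the risk is needed. By Theorem 3.2, the solution can be continued analytically in $m$ as long as $D<0$.

The results stop short of showing that $k(m)$ is nondecreasing. The first two changes are increases, by Theorem 3.3, and $k(m)\to\infty$. It has not been excluded, however, that at some later point a central atom disappears or a small shell contracts to the origin. In particular, (3.12) decides for each $m>m_0$ whether Berry's prior is least favorable, but it has not been shown to fail for every $m>m_1$. Monotonicity would follow if $D(\widehat\Pi_m)$ had a positive derivative whenever $D(\Pi_m)=0$. The corresponding statement for the capacity of the scalar Gaussian channel is proved in [11], and it is natural to conjecture that it holds here as well.
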